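# On the Typical Stopping Set Distribution of Regular LDPC Ensembles with Large Check Degree: Condensation and a Poisson–Dirichlet Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the typical stopping set distribution of the $(l,r)$-regular LDPC ensemble for every $l\ge3$ and all sufficiently large $r$. There are two thresholds $s_*<s_c$ for the relative size, both above the first zero of the average growth rate. Above $s_c$, the number of stopping sets divided by its average converges in law to an explicit positive random variable. Between $s_*$ and $s_c$, this number is exponentially smaller than its average. In that range we find its growth rate and prove that the stopping sets condense on clusters whose relative sizes converge to a Poisson–Dirichlet law.

## 1 Introduction

Iterative erasure decoding fails exactly when the erased positions contain a nonempty stopping set [2]. Let $S(G,k)$ be the number of stopping sets of size $k=\lfloor ns\rfloor$ in a random $(l,r)$-regular Tanner graph $G$ with $n$ variables. Its average has growth rate [3]

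$$\gamma(s)=\min_{x>0}\Big[\frac lr\ln\beta(x)-ls\ln x\Big]-(l-1)h(s),\qquad \beta(x)=(1+x)^r-rx,$$

where $h$ is the binary entropy. Let $x_s$ be the minimizer and $s_0$ the first positive zero of $\gamma$.

Rathi [1] asked whether this average describes an individual code. He bounded the probability that $S/\mathbb ES$ is near one, assuming that uncorrelated pairs dominate the second moment. He also suggested that conditioning might give more. A related calculation for codewords appears in [4].

We answer the question for large $r$, and we describe what replaces concentration when it fails. Call two stopping sets of size $k$ *close* if they share at least $k/2$ variables. The Poisson–Dirichlet law $\mathrm{PD}(m)$ is the law of $(\xi_i/\sum_j\xi_j)_{i\ge1}$, where $\xi_1>\xi_2>\cdots$ is a Poisson process of intensity $mt^{-m-1}dt$. Section 3.2 defines a function $P(s,m)$ through seven explicit equations.

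**Theorem 1.1** Let $l\ge3$ and $r\ge r_0(l)$. There are thresholds $s_0<s_*<s_c$, given by $P(s_*,0)=0$ and $\gamma(s_c)=\partial_mP(s_c,1)$, such that the following hold for fixed $s\in(0,1)$ as $n\to\infty$.

(a) If $s>s_c$, then in distribution

$$\frac{S(G,k)}{\mathbb ES(G,k)}\to\prod_{j\ge1}(1+\theta^j)^{\mathcal C_j}e^{-\nu_j\theta^j},\qquad \theta=\frac{x_s^2(1+x_s)^{r-2}/\beta(x_s)-s^2}{s(1-s)}.$$

Here the $\mathcal C_j$ are independent Poisson variables with means $\nu_j=((l-1)(r-1))^j/(2j)$. The limit is almost surely positive.

(b) If $s_*<s<s_c$, then in probability

$$\frac1n\ln S(G,k)\to\min_{0<m\le1}\frac{P(s,m)}m\in(0,\gamma(s)).$$

(c) If $s_*<s<s_c$, the minimizer $m(s)$ is unique and lies in $(0,1)$. With high probability closeness is an equivalence relation. The ranked sizes of its classes, called *clusters*, divided by $S(G,k)$, converge in distribution to $\mathrm{PD}(m(s))$.

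(d) If $s<s_*$, then $S(G,k)=0$ with high probability.

In particular, the assumption made in [1] fails throughout $(s_0,s_c)$ for these ensembles.

Parts (b) and (c) are the picture that Krzakala et al. [5] predicted for random constraint satisfaction problems. Counting clusters through their frozen parts follows Ding, Sly and Sun [6]. Weighting their free trees by a power $m$ follows Sly, Sun and Zhang [7], who proved the analogue of (b) for regular NAE-SAT with large clauses. For that model Nam, Sly and Sohn [8] showed that boundedly many clusters dominate.

Poisson–Dirichlet laws are known for Gibbs measures perturbed so as to satisfy the Ghirlanda–Guerra identities [10]. We know of no published proof for the unperturbed measure of a sparse constraint model. Our proof of (c) uses invariance under bounded rewirings, in the spirit of Ruzmaikina and Aizenman [9], and needs no enumeration beyond pairs.

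Section 2 collects preliminaries. Section 3 introduces frames, which encode clusters, and Section 4 computes their moments. Section 5 proves (a), (b) and (d), and Section 6 proves (c). A discussion follows, and two proofs are deferred to the appendix.

## 2 Preliminaries

### 2.1 LDPC Ensembles

Put $\mu=l/r$. The graph $G$ is a uniform matching between the $ln$ sockets of $n$ variables and the sockets of $\mu n$ checks. A set of variables is a stopping set if no check has exactly one edge to it. For a set $A$ of variables, $\partial A$ is its set of neighbors and $\mathrm{ex}(A)=l|A|-2|\partial A|$ is its *excess*. Set

$$y=r^{-1/(l-2)},\qquad \epsilon=y^l,\qquad N=\epsilon n,\qquad \lambda_0=l/2-1,$$

so that $r\epsilon=y^2$.

In Sections 2–5, constants $C$ and $O(\cdot)$ depend only on $l$, while $c_r,C_r>0$ may also depend on $r$. We fix $c$ small in terms of $l$, then $\eta$ small in terms of $c$, and then $r$ large. Let $I=[(1-\eta)e\epsilon,(1+\eta)e\epsilon]$. We write $D(p\|q)=p\ln(p/q)-p+q$, and "whp" for "with probability tending to one".

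**Lemma 2.1** [Elementary Estimates] Let $\gamma_0(t)=\lambda_0t\ln(t/e\epsilon)$.

(a) For $s\le1/r$ we have $\gamma(s)=\gamma_0(s)+O(s\sqrt{rs}+s/r)$. In particular $s_0=e\epsilon(1+O(y))$. Up to the same error, the expected number of pairs of stopping sets of size $k$ sharing $\alpha k$ variables has growth rate at most

$$(2-\alpha)\gamma_0(s)+\lambda_0s\,[\alpha\ln\alpha+2(1-\alpha)\ln(1-\alpha)].\tag{1}$$

(b) For $s\in I$, the expected number of such pairs with $c\le\alpha\le1-c$ is exponentially small.

(c) The expected number of sets $A$ with $|A|\le8N$ and $\mathrm{ex}(A)\ge cN$ is at most $e^{-20N}$.

*Proof.* For $\gamma$, take $x=\sqrt{s/r}$ in one direction and use $\beta(x)\ge1+\binom r2x^2$ in the other.

For pairs, let $t_1=t_3=(1-\alpha)s$ and $t_2=\alpha s$. The growth rate is at most

$$\mu\ln g(x_1,x_2,x_3)-l\sum t_i\ln x_i-(l-1)\sum t_i\ln(e/t_i)+O(s^2),$$

where $g$ enumerates the pairs of patterns allowed at a check. Its terms of degree at most two are $1+\binom r2\sum x_i^2$. Taking $x_i=\sqrt{t_i/r}$ gives $\sum\gamma_0(t_i)$, which is (1). Part (b) follows.

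For (c), the expected number of sets with $j$ variables and $v$ neighbors is at most $\binom nj\binom{\mu n}v(v/\mu n)^{lj}\le C^Ny^{lj-2v}$. □

By (b), closeness is whp an equivalence relation when $s\in I$.

### 2.2 Second Moment Method with Conditioning

Let $\Omega$ be a finite alphabet containing $0$. Let $p_V,p_C$ be permutation invariant laws on $\Omega^l,\Omega^r$ with a common marginal $\pi>0$, both charging the zero word.

For each $n$, prescribe how many variables and checks carry each word of the supports. The prescription must be consistent, with frequencies tending to $p_V,p_C$. Let $Z$ count the edge labelings of $G$ with these numbers, and let $Z'$ count a subfamily with $\mathbb EZ'\sim\mathbb EZ$. The *deviation* of a pair of labelings is the distance of its joint edge frequencies from $\pi\otimes\pi$.

Let $M_V,M_C$ be the transition matrices between two coordinates under $p_V,p_C$, and put $1+\delta_j=\mathrm{tr}(M_VM_C)^j$.

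**Lemma 2.2** [Conditioning on Cycles] Assume the following.

1. If $g:\Omega^2\to\mathbb R/\mathbb Z$ satisfies $g(0,\cdot)=g(\cdot,0)=0$, and $\sum_ig(\sigma_i,\sigma_i')=0$ for any two words of the same support, then $g=0$.
2. For some $t_0,c_0>0$ and every $t\in(0,t_0)$, the expected number of pairs counted by $Z$ with deviation in $[t,t_0]$ is at most $(\mathbb EZ)^2e^{-c_0t^2n+o(n)}$.
3. For every $t>0$, the expected number of pairs counted by $Z'$ with deviation at least $t$ is $o((\mathbb EZ)^2)$.

Then $Z'/\mathbb EZ$ converges in distribution, jointly with the numbers of cycles of length $2j$, to the almost surely positive variable $\prod_j(1+\delta_j)^{\mathcal C_j}e^{-\nu_j\delta_j}$.

This is a form of small subgraph conditioning [11]. It is proved in the appendix.

## 3 Frames

### 3.1 Blocks and States

*Growth* from a set $A$ repeatedly adds a variable with at least $l-1$ edges to the neighbors of the current set. The result $H(A)$ does not depend on the order of the steps. Each step raises the excess by $l$ or $l-2$.

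Let $S$ be a stopping set and $H=H(S)$. A *bond* is a check with exactly two edges to $H$. The bonds touching $S$ form a multigraph on $S$, and those in its 2-core are called *core checks*. Label each edge of $G$ by

- $0$ if its check is not in $\partial H$;
- $1$ if its check is in $\partial H$ and its variable is not in $H$;
- $2$ if it joins a core check to $H$;
- $*$ otherwise.

Cut all edges except those labeled $*$. The components, with their labeled free sockets, are of four kinds. An *outer variable* has labels $0$ and $1$, with at most $l-2$ ones. An *outer check* has only zeros. A *core check* has two $2$'s and $r-2$ ones.

The remaining components are *blocks*. A block contains a variable, its free variable sockets have label $2$, and its free check sockets have label $1$. Each of its variables has either no free socket or at least two, and in the latter case is an *anchor*. A *state* of a block is a set $F$ of its variables, containing all anchors, such that:

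- (S1) no check of the block has exactly one edge to $F$;
- (S2) growth from $F$ reaches all variables of the block;
- (S3) the bonds of the block touching $F$ form a forest on $F$, with at most one anchor in each tree.

Blocks are required to have a state.

A *frame* is any labeling of $G$ whose components are of these four kinds. We write $H$ for its set of block variables. The stopping sets with a given frame are exactly the unions of one state from each block. Indeed, (S2) says that growth recovers $H$, and (S3) says that the 2-core consists of the core checks. Thus frames partition the stopping sets.

For a component $\Gamma$, let $|\Gamma|$, $v$ and $i$ be its numbers of variables, checks and internal edges, and put $\chi=|\Gamma|+v-i$. For a block put $\mathrm{ex}(\Gamma)=i-2v$. These excesses add up to $\mathrm{ex}(H)$.

The *trivial* block is a single variable. The block $\Gamma_j$ consists of a path of $j$ variables joined by bonds. Every other socket of the path leads to its own check, which has two further edges, each to its own anchor with $l-1$ free sockets. The block $\Gamma_j$ has two states, which differ by the path.

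**Lemma 3.1** [Blocks]

(a) A nontrivial block has $|\Gamma|\le8\,\mathrm{ex}(\Gamma)$.

(b) In a tree block, every set that contains the anchors and satisfies (S1) is a state.

(c) A tree block with several states has excess at least $l$, with equality only for $\Gamma_1$.

*Proof.* (a) Grow the block from a state $F$. There are at most $\mathrm{ex}$ steps, hence at most $\mathrm{ex}$ checks of internal degree one. So at most $7\,\mathrm{ex}$ internal edges end at checks other than bonds. In a nontrivial block, a tree of (S3) with $j$ variables has at least $j$ such edges. Hence $|F|\le7\,\mathrm{ex}$.

(b) Let $F$ be such a set. A path of bonds starting at an anchor lies in $F$, so (S3) does not depend on $F$. Suppose growth from $F$ misses part of a state $F'$. Each missed variable of $F'$ has two edges to missed checks, and each of these checks has two edges to missed variables of $F'$. This gives a cycle.

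(c) By (b), there are states $F\subsetneq F'$. The $j$ variables of $F'\setminus F$ bring at most $j-1$ new checks, since these have degree at least two in a forest. So $\mathrm{ex}\ge(l-2)j+2$. If $\mathrm{ex}=l$, then $j=1$, $F'$ is the whole block, and every check has two edges to $F$. Each tree of (S3) then has one edge to a check other than a bond. By the count in (a), it is a single anchor. □

### 3.2 The Function $P$

Let $0<m\le1$, $|\lambda-\lambda_0|\le1/8$ and $z=e^{-\lambda/m}$. For a block put

$$Z_\Gamma=\sum_{\text{states }F}z^{|F|},\qquad w(\Gamma)=Z_\Gamma^m,$$

and put $w=1$ for other components. Let $s_\Gamma$ and $\zeta_\Gamma$ be the mean size and the entropy of a state drawn with probability $z^{|F|}/Z_\Gamma$. The variance of the size is at most $C^{|\Gamma|}z$. Hence the $\lambda$-derivatives of $s_\Gamma$ and $\zeta_\Gamma$ are bounded by $C^{|\Gamma|}$, uniformly in $m$.

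Take positive unknowns $a,b,x_\sigma,\hat x_\sigma$ for $\sigma=0,1,2$, with $x_0=1$. For an isomorphism type $\Gamma$ of component, define

$$Q(\Gamma)=w(\Gamma)a^{|\Gamma|}b^v\prod x_\sigma\prod\hat x_\sigma,\qquad \rho_\Gamma=A(\Gamma)\mu^vl^{-i}Q(\Gamma),\qquad \pi_\sigma=lx_\sigma\hat x_\sigma.\tag{2}$$

The products run over the free check sockets and the free variable sockets respectively. Here $A(\Gamma)=l!^{|\Gamma|}r!^v/|\mathrm{Aut}\,\Gamma|$, with automorphisms acting on sockets. With $\Phi=\sum_{\text{trees}}\rho_\Gamma$, the equations are

$$a\,\partial_a\Phi=1,\qquad lx_\sigma=\partial\Phi/\partial\hat x_\sigma,\qquad l\hat x_\sigma=\partial\Phi/\partial x_\sigma.\tag{3}$$

They say that the tree densities $\rho$ account for one variable, for $\pi_\sigma$ free sockets of label $\sigma$ on each side, and hence for $\mu$ checks. Sums of $\rho_\Gamma$ are over trees unless stated otherwise. Counting nodes and edges gives

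$$\sum\rho_\Gamma-\sum\pi_\sigma=1+\mu-l.\tag{4}$$

Rescale by $x_1=1+X_1/r$, $x_2=y^{l-1}X_2$, $\hat x_1=y^2Y_1$ and $\hat x_2=yY_2$, and keep the rescaled unknowns bounded. Consider all blocks, trees or not, with given $j=|\Gamma|$, $v$ and $i$. Choosing their edges gives $\sum A(\Gamma)\le C^j(rv)^i/(j!\,v!)$. Also $\rho_\Gamma\le A(\Gamma)C^jr^{-v}y^{lj-i}$. Hence

$$\sum n^\chi\rho_\Gamma\le C^j\,y^{\mathrm{ex}}(N/j)^\chi.\tag{5}$$

By Lemma 3.1(a), for any $K$ depending only on $l$,

$$\sum_{\text{nontrivial tree blocks}}K^{|\Gamma|}\rho_\Gamma=O(\epsilon y).\tag{6}$$

**Lemma 3.2** [Fixed Point] The system (3) has a locally unique solution, continuously differentiable in $(\lambda,m)$. It lies within $O(y)$ of

$$a=b=\hat x_0=1,\qquad X_1=0,\qquad X_2=Y_2=e^{\lambda/(l-2)},\qquad Y_1=X_2^2/2,$$

and the same holds for its $\lambda$-derivative. This remains true if we *truncate* by setting $w=0$ on blocks with more than $L$ variables. The truncated solutions converge to the full one as $L\to\infty$.

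*Proof.* Subtracting the equations for $x_1$ and $x_0$ gives $X_1/r=-(l-1)a\hat x_1^{l-2}\hat x_0=O(r^{-2})$. By (6), the rescaled system is therefore an $O(y)$ perturbation, in the $C^1$ norm, of

$$a\hat x_0^l=a\hat x_0^{l-1}=1,\qquad \hat x_0=b,\qquad X_1=0,$$

$$X_2=ae^{-\lambda}Y_2^{l-1},\qquad Y_2=be^{X_1}X_2,\qquad Y_1=be^{X_1}X_2^2/2.$$

The Jacobian is nonsingular because $l\ge3$. Apply the implicit function theorem. □

Put $s=\sum\rho_\Gamma s_\Gamma$ and $\zeta=\sum\rho_\Gamma\zeta_\Gamma$. Then $s=\epsilon(e^{\lambda/\lambda_0}+O(y))$, and this estimate may be differentiated in $\lambda$. So we may use $(s,m)\in I\times(0,1]$ as parameters. Define

$$\Psi=-\ln a-\mu\ln b,\qquad P(s,m)=\Psi+\lambda s,\qquad \Sigma=P-m\zeta=\Psi-\sum\rho_\Gamma\ln w(\Gamma).$$

Differentiating (4) gives $d\Psi=\sum\rho_\Gamma\,d\ln w(\Gamma)=-s\,d\lambda+\zeta\,dm$. Therefore

$$\partial_sP=\lambda,\qquad \partial_mP=\zeta,\qquad \partial_m(P/m)=-\Sigma/m^2,\qquad \partial_s\Sigma=\lambda+O(y)>0.\tag{7}$$

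We extend $P$ to $m=0$ by continuity.

### 3.3 The Labeling of the Infinite Tree

The densities $\rho$ define an invariant random labeling of the infinite $(l,r)$-regular tree. The root variable lies in a component of type $\Gamma$ with probability $|\Gamma|\rho_\Gamma$. Across a cut edge of label $\sigma$, we attach $\Gamma$ by any given suitable socket with probability $\rho_\Gamma/\pi_\sigma$. Sockets are ordered uniformly at random.

Let $T$ be a finite labeled tree that is a union of components. By (2), it appears at a given position with probability $Q(T)$, where $w(T)$ is the product over its blocks. We also call the law of the labeling $Q$.

For a pair of labelings, we cut the edges with label pair in $\{0,1\}^2\cup\{(2,0),(0,2)\}$.

**Lemma 3.3** [Finite Components] Under $Q\otimes Q$, all components are almost surely finite.

*Proof.* Fix a path with $j$ edges traversed from a variable to a check. In one labeling, give these edges the weights $1,K,r,Kr$ for the labels $0,1,2,*$, where $K=1000\,l$. An uncut label pair has product weight at least $Kr$.

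Expose the components of one labeling along the path, charging each factor $r$ to the preceding check. An outer variable contributes an expected factor $1+O(y^2)$, and a core check at most $1+2r/(r-1)$. Outer checks and trivial blocks contribute $1$.

A nontrivial block is entered with probability $O(|\Gamma|\rho_\Gamma/\epsilon)$ and offers $O(|\Gamma|)$ routes. On each route, every factor $r$ is offset by the probability $1/(r-1)$ of the corresponding step. By (6), these blocks contribute $O(y)$ in total.

Each component after the first thus contributes at most $5$, so the expected weight is at most $C_r25^j$. The path is uncut with probability at most $C_r(625/Kr)^j$, and there are at most $(lr)^j$ such paths from the root. □

## 4 Moment Calculations for Frames

We treat one frame and a pair of frames in parallel. For one frame, the *rare* components are the nontrivial blocks. For a pair, they are the components containing a check that is outer in neither frame. The other components of a pair are the variables outer in both frames, again called outer, and the components of one frame on which the other is $0$.

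For a pair, define $\rho_\Gamma$ by (2) with the product of the two values of $Q$. Put $\pi_{\sigma\sigma'}=\pi_\sigma\pi_{\sigma'}/l$ and replace $\Psi$ by $2\Psi$. By Lemma 3.3 these are the densities under $Q\otimes Q$. So they satisfy (4) and have the correct marginals.

Suppose there are $n_\Gamma=nq_\Gamma$ components of type $\Gamma$ and $np_\sigma$ cut edges of label $\sigma$. The expected number of labelings with these counts is

$$M(q)=\frac{n!\,(\mu n)!}{(ln)!}\prod_\sigma(np_\sigma)!\prod_\Gamma\frac{A(\Gamma)^{n_\Gamma}}{n_\Gamma!}.$$

Stirling's formula, (2) and (4) give

$$M(q)\prod_\Gamma w(\Gamma)^{n_\Gamma}=R(q)\exp\Big(n\Psi+n\sum_\sigma D(p_\sigma\|\pi_\sigma)+O(\ln n)\Big),\tag{8}$$

where

$$R(q)=\prod_{\text{trees}}e^{-n\rho_\Gamma}\frac{(n\rho_\Gamma)^{n_\Gamma}}{n_\Gamma!}\prod_{\text{others}}\frac{(n^\chi\rho_\Gamma)^{n_\Gamma}}{n_\Gamma!}.$$

Put $e_\Gamma=|q_\Gamma-\rho_\Gamma|$ for trees and $e_\Gamma=q_\Gamma$ otherwise. Define

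$$d=\sum(|\Gamma|+v)e_\Gamma,\qquad \Delta=\sum_{\text{rare}}|\Gamma|e_\Gamma,\qquad D_{\rm out}=\sum_{\text{outer variables}}D(q_\Gamma\|\rho_\Gamma).$$

The outer variables contribute a factor at most $e^{-nD_{\rm out}}$ to $R$. Let $R_{\rm rare}$ be the factor contributed by the rare types.

**Lemma 4.1** [Rare Components] Let $K$ depend only on $l$, and let $c$ be small enough. The sum of $R_{\rm rare}\,e^{Kn\Delta^2/\epsilon}$ over all rare counts with $\Delta\le Kc\epsilon$ is at most $e^{o(n)}$.

*Proof.* We first show that rare components, with $\mathrm{ex}=i-2v$, satisfy

$$|\Gamma|\le C\,(\mathrm{ex}+\max(0,-\chi)).\tag{9}$$

For one frame this is Lemma 3.1(a). For a pair, every check socket of $\Gamma$ that carries $2$ or $*$ in either frame is internal. Start from the union of one state of each block of either frame in $\Gamma$. Every check it touches has degree at least two, and the rest of $\Gamma$ follows by growth. As in Lemma 3.1, $\sum_{\text{checks}}(\deg-2)^+\le2\,\mathrm{ex}$. Hence the nontrivial blocks in $\Gamma$ have total size $O(\mathrm{ex})$.

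Every other check of $\Gamma$ is a core check in both frames. Call it plain if its degree is two. Only $O(\mathrm{ex})$ variables have an internal edge to a check that is not plain. The other $j$ variables lie in $H\cap H'$ and have $l$ internal edges. So $-\chi\ge(l/2-1)j-O(\mathrm{ex})$, which proves (9).

The proof of (5) applies to rare components and to their disjoint unions. Thus (6) holds for rare trees. Collections of rare components with cycles, having $j\le KcN$ variables in total, contribute at most $C^j\max(y,Kc)^{j/C}\le e^{-2j}$.

For $0\le\tau\le1$, the Poisson generating function now gives

$$\sum R_{\rm rare}\,e^{\tau n\Delta}\le\exp\big(O(\epsilon y)\tau^2n+o(n)\big).$$

To remove the absolute values here, use $e^{|x|}\le e^x+e^{-x}$ for types of size at most $L$, use $e_\Gamma\le q_\Gamma+\rho_\Gamma$ for larger trees, and let $L\to\infty$ slowly. Finally, split the range of $\Delta$ into intervals of length $1/n$ and take $\tau=2K\Delta/\epsilon$ on each. □

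**Lemma 4.2** [Cut Edges] Let $\Delta'=O(\epsilon)$. Suppose that the total density of outer variables, and each $p_\sigma$ whose label contains a $2$, are within $O(\Delta')$ of their values under $\rho$. Suppose that the other $p_\sigma$ are within $O(r\Delta')$ of $\pi_\sigma$. Then

$$\sum_\sigma D(p_\sigma\|\pi_\sigma)\le(1-c_r)D_{\rm out}+C\Delta'^2/\epsilon.$$

*Proof.* The left side is at most $C_r\Delta'^2$. By taking a convex combination, it suffices to prove the bound with $c_r=0$. Labels containing a $2$ have $\pi_\sigma\asymp\epsilon$ and contribute $O(\Delta'^2/\epsilon)$. The remaining labels are those of the outer variables. Normalizing their total mass costs $O(\Delta'^2)$.

Let $\bar p,\bar\pi$ be the normalized socket laws, and let $\bar q,\bar\rho$ be the symmetrized word laws. The variational formula for relative entropy gives

$$l\,\mathrm{KL}(\bar p\|\bar\pi)-\mathrm{KL}(\bar q\|\bar\rho)\le\ln\mathbb E_{\bar\rho}\prod_{i=1}^l\frac{\bar p}{\bar\pi}(\sigma_i).\tag{10}$$

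For one frame, $\bar\rho$ is a product law conditioned on at most $l-2$ ones, with marginal $u\asymp y^2$. Put $\varphi(\sigma)=(\sigma-u)/(u(1-u))$, which has mean zero. The excluded words have mass $O(u^{l-1})$. Hence a product of $\varphi$ over $j\ge2$ coordinates has mean $O(u^{(l-1-j)^+})$.

For a pair, $\bar\rho$ is the product of two such laws, and $\bar p/\bar\pi=1+a_1\varphi+a_2\varphi'+a_3\varphi\varphi'$ with $a_i=O(r\Delta')=O(u)$. For one frame, $a_2=a_3=0$. Expand the product in (10). Each nonconstant term with nonzero mean involves $j\ge2$ coordinates of one frame. It is therefore

$$O\big(u^{(l-1-j)^+}u^{j-2}r^2\Delta'^2\big)=O(\Delta'^2/y^2).\qquad\square$$

Let $Z_f=Z_f(k)$ be the number of stopping sets of size $k$ with frame $f$. For $s\in I$ we may discard the frames with $\mathrm{ex}(H)>cN$. Indeed, stop the growth when the excess first reaches $cN$. By Lemma 2.1(c), these frames contain at most $e^{-17N}$ sets of size $k$ in expectation.

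**Lemma 4.3** [First Moment] For $s\in I$, $0<m\le1$ and $t\ge0$, the remaining frames satisfy

$$\mathbb E\sum_{f:\,d(f)\ge t}Z_f^m\le\exp\big(n(P(s,m)-c_rt^2)+o(n)\big).$$

*Proof.* Let $\delta$ be the signed deviation of the density of trivial blocks. If $Z_f>0$, Lemma 3.1(a) gives $\Delta+|\delta|=O(c\epsilon)$. For $|\tau|\le1/8$,

$$Z_f^m\le e^{(\lambda+\tau)k}\prod w_{\lambda+\tau}(\Gamma)^{n_\Gamma}.$$

The quantity $\ln(w_{\lambda+\tau}/w_\lambda)$ equals $-\tau$ for the trivial block. In general its absolute value is at most $|\tau||\Gamma|$, and it is at most $-\tau s_\Gamma+C^{|\Gamma|}\tau^2$.

Apply (8), and Lemma 4.2 with $\Delta'=\Delta+|\delta|$. After using the factor of the outer variables, we are left with the exponent

$$P-c_rD_{\rm out}+C_1(\Delta+|\delta|)^2/\epsilon-\tau\delta+|\tau|\Delta+O(\epsilon y)\tau^2,$$

where we may take $C_1\ge2$. With $\tau=4C_1\delta/\epsilon$, this is at most $P-c_rD_{\rm out}+(C\Delta^2-\delta^2)/\epsilon$. Since $d^2\le C(\Delta^2+\delta^2+D_{\rm out})$, Lemma 4.1 finishes the proof. □

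Call a pair of frames *far* if $|H\cap H'|\le4cN$.

**Lemma 4.4** [Second Moment] Let $\rho$ be a full or truncated solution, and let $\delta$ be small. Consider far pairs of frames, built from blocks with $w>0$, such that each frame has $d\le\delta$ and the pair has $d\ge t$. Their expected number is at most

$$\exp\big(n(2\Sigma-c_rt^2+C_r\delta)+o(n)\big)+e^{-8N}.$$

*Proof.* A frame is determined by any one of its stopping sets. By Lemma 2.1(c), pairs with $\mathrm{ex}(H\cup H')\ge cN$ contribute at most $4^{8N}e^{-20N}$. For the other pairs, the proof of (9) gives $\Delta=O(c\epsilon)$.

The two marginals and the rare counts determine all $p_\sigma$ and the total density of outer variables. They also determine all counts other than those of outer variables. Edges labeled $(1,1)$ end in rare components, at most $r$ at each check. So Lemma 4.2 applies with $\Delta'=\Delta+\delta$, and the pair has $d^2\le C(\Delta'^2+D_{\rm out})$.

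Each frame has $\sum q_\Gamma\ln w=\sum\rho_\Gamma\ln w+O(\delta)$. Now sum (8) using Lemma 4.1. The factors of $R$ not yet used have bounded sum. □

Call a frame *$t$-rigid* if there is a set of at most $tn$ edges outside which it agrees with the frame of every stopping set $S'$ that satisfies $|S'\setminus H|\le3cN$ and contains at least half of the anchors.

**Lemma 4.5** [Rigidity] For each $t>0$ there is $\delta>0$ with the following property. For counts $q$ with $d\le\delta$ and for large $n$, the expected number of frames that are not $t$-rigid is at most $e^{-\delta n}M(q)$.

*Proof.* Fix the components and match the free sockets of each label uniformly. Take $\delta_1\ll\delta_2\ll t$. We show that two properties fail with exponentially small probability.

Call a set of $j$ outer variables *dense* if its $i$ edges of label $0$ reach $v\le i/2$ checks. Note that $i\ge2j$. There are at most $Cny^{2u}$ outer variables with $u$ ones. So the expected number of dense sets with given $i,v$ is at most

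$$C^j\,\frac{n^jy^{2(lj-i)}}{j!}\,\frac{(\mu n)^v}{v!}\Big(\frac v{\mu n}\Big)^i\le C^jy^{lj-i}(j/N)^{i/2-j}\le\big(C\max(y,\sqrt c)\big)^j$$

for $j\le3cN$. The first property is that no dense set has size in $[\delta_1n,3cN]$.

The core checks form a configuration graph on the anchors, with $J$ sockets and all degrees $u\ge2$. A given set of $j$ sockets is matched within itself with probability $e^{-(J/2)h(j/J)+o(n)}$. At most $x^{-j}\prod(1+x^u)$ sets of anchors have $j$ sockets. Take $x^2=j/(J-j)$ and use $1+x^u\le(1+x^2)^{u/2}$, which is strict for $u=l$. By continuity we get the second property: every cut with at least $\delta_2n$ anchors on each side has more than $2l\delta_1n$ edges.

Assume both properties. Every union of sets $S'\setminus H$ is dense, and growth from $H$ together with a dense set keeps the added part dense. Adding one set or variable at a time, we find one set $B$ with $|B|<\delta_1n$ and $H(S')\subseteq H\cup B$ for all $S'$.

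Delete the core checks in $\partial B$ and peel the graph on the anchors to its 2-core. The number of broken sockets at unpeeled anchors never exceeds $2l\delta_1n$. Hence one component $K$ of this 2-core contains all but $O(\delta_2n)$ anchors. Every $S'$ contains $K$ and has the edges of $K$ among its core checks.

Consider a tree block that avoids $\partial B$ and has all its anchors in $K$. By Lemma 3.1(b), $S'$ restricts to a state of it, so its labels are unchanged. The other blocks, the core checks outside $K$, and $\partial B$ carry at most $tn$ edges. □

## 5 Growth Rate and Concentration

**Lemma 5.1** [Size of a Frame] Fix $s\in I$ and $0<m\le1$. As $n\to\infty$ and $d(f)\to0$, with $k=ns+O(1)$,

$$\tfrac1n\ln Z_f(k)\to\zeta,\qquad Z_f(k-1)/Z_f(k)\to z.$$

*Proof.* We have $Z_f(k)\le z^{-k}\prod Z_\Gamma^{n_\Gamma}=e^{n\zeta+o(n)}$. For the lower bound, assign states in the proportions $z^{|F|}/Z_\Gamma$ and correct the size using $o(n)$ blocks $\Gamma_1$.

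Thus independent states have total size $k$ with probability $e^{-o(n)}$. Let $J$ of the $M$ blocks $\Gamma_1$ be in their larger state. By Chernoff's bound, $J/M\to z/(1+z)$ even when we condition on size $k$. Double counting gives $Z_f(k)\,\mathbb E_kJ=Z_f(k-1)\,\mathbb E_{k-1}(M-J)$. □

**Lemma 5.2** [Thresholds] We have $P(s,1)=\gamma(s)$ on $I$. The functions $P(\cdot,0)$ and $\Sigma(\cdot,1)$ have unique zeros $s_*$ and $s_c$ in $I$, and $s_0<s_*<s_c$.

*Proof.* Lemma 4.3 gives $\gamma\le P(\cdot,1)$. For the converse, take a truncated solution and round its block counts to even integers. This determines the numbers of core and outer checks. Adjust the numbers of outer variables with zero or one label $1$ to get consistent counts. By (8), $M(q)=e^{n\Sigma+o(n)}$. Lemma 5.1 and $L\to\infty$ give $\gamma\ge\Sigma+\zeta=P(\cdot,1)$.

By (7) and $\zeta=O(\epsilon y)$, both zeros exist, are unique, and equal $e\epsilon(1+O(y))$. In that range $\rho_{\Gamma_1}=B(1+z)^m(1+O(y))$, where $B=(e/2)^l\epsilon^2$. By Lemma 3.1(c) and (5),

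$$\zeta=B\big[\partial_m(1+e^{-\lambda_0/m})^m+O(y)\big].$$

Now $\gamma(s_*)=\int_0^1\zeta\,dm$ and $\gamma(s_c)=\zeta(s_c,1)$. With $z_0=e^{-\lambda_0}$, this gives

$$\lambda_0(s_*-s_0)=B[z_0+O(y)],\qquad \lambda_0(s_c-s_0)=B[\lambda_0z_0+(1+z_0)\ln(1+z_0)+O(y)].\tag{11}$$

Finally, $(1+z_0)\ln(1+z_0)\ge z_0$. □

**Lemma 5.3** [Many Clusters] Suppose $\Sigma(s,m)\ge0$, and let $\delta>0$. For some $\sigma>0$, whp there are at least $e^{n\max(\sigma,\Sigma-\delta)}$ clusters of size at least $e^{n(\zeta-\delta)}$.

*Proof.* Increase $\lambda$ slightly and truncate at a large $L$. By (7), we get a solution $\rho'$ as near to $\rho$ as we wish, with $\Sigma'>0$.

Refine each label $*$ by recording the isomorphism types of the two sides of that edge in its block. Labelings that use the resulting node words are exactly the frames whose blocks are trees with at most $L$ variables. Let $Z$ count those with the rounded word frequencies of $\rho'$. Then $\mathbb EZ=e^{n\Sigma'+o(n)}$. Let $Z'$ count the $t_n$-rigid ones, where $t_n\to0$ slowly. Lemma 4.5 gives $\mathbb EZ'\sim\mathbb EZ$.

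By Lemma 5.1, each of these frames has at least $e^{n(\zeta-\delta)}$ stopping sets of size $k$. These sets all contain the anchors, so they are mutually close. Choose one in each frame.

Pairs of frames whose chosen sets overlap in at most $ck$ variables are far. Overlaps in $[ck,(1-c)k]$ are negligible by Lemma 2.1(b). By rigidity, larger overlaps contribute at most $e^{o(n)}\mathbb EZ$ to $\mathbb EZ'^2$. Pairs of small deviation are far. Conditions 2 and 3 of Lemma 2.2 therefore follow from Lemma 4.4.

For condition 1, the variable word $(1,0,\dots,0)$ gives $g(1,\cdot)=g(\cdot,1)=0$. The word of a core check shows that $g(2,\cdot)$ sums to zero on any two sockets of a check. In particular $g(2,2)=0$. The trivial block shows that $g(2,\cdot)$ sums to zero at each variable. So the edges of a block on which $g(2,\cdot)\neq0$ form a finite forest without leaves, and $g(2,\cdot)=0$. Induction from the leaves of each block now gives $g=0$.

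Thus whp $Z'=e^{n\Sigma'+o(n)}$. By rigidity, each cluster contains at most $e^{o(n)}$ of these frames. □

*Proof of Theorem 1.1(b) and (d).* If $s<s_0$, part (d) is Markov's inequality. If $s_0\le s<s_*$, then $P(s,m)<0$ for some $m>0$, and we apply Lemma 4.3.

Let $s_*<s<s_c$. Since $(\sum Z_f)^m\le\sum Z_f^m$, Lemma 4.3 gives the upper bound in (b). The function $P/m$ tends to infinity as $m\to0$, and by (7) its derivative at $m=1$ is positive. So its minimum is interior and is less than $\gamma(s)$. At a minimizer, $\Sigma=0$ and $P/m=\zeta>0$. Lemma 5.3 gives the lower bound. □

For part (a) we label edges by membership in the stopping set. Let $p_C$ be the law proportional to $x_s^{|\sigma|}$ on binary words of weight other than one. For a coupling of $p_C$ with itself, let $I_C$ be its mutual information. Let $I_E$ be that of the pair of labels at a uniform socket, and let $\alpha s$ be the probability of $(1,1)$ there.

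**Lemma 5.4** [Uncorrelated Pairs] If $s\ge(1+\eta)e\epsilon$, or if $s\in I$ and $\alpha\le c$, then

$$\mu I_C-(l-1)I_E\ge c'(\alpha-s)^2$$

for some $c'=c'(l,r,s)>0$.

The proof is in the appendix.

*Proof of Theorem 1.1(a).* Let $Z$ count the stopping sets of size $k$ with prescribed check word frequencies tending to $p_C$. By (14) in the appendix, the left side in Lemma 5.4 is the exponential cost of a pair type relative to $(\mathbb EZ)^2$. Condition 1 of Lemma 2.2 holds because two allowed check words can share exactly one $1$. For $s\ge(1+\eta)e\epsilon$, Lemma 2.2 therefore applies with $Z'=Z$ and $\delta_j=\theta^j$.

For $s\in I$ with $s>s_c$, take $m=1$. Let $Z'$ count only the sets whose frame has $d=o(1)$ and is $o(1)$-rigid. By Lemmas 4.3 and 4.5, such sets carry all but an $o(1)$ fraction of $\mathbb ES$. By Lemma 5.1, each has overlap at least $(1-c)k$ with at most $e^{n\zeta+o(n)}$ stopping sets of size $k$. Since $\zeta<\gamma(s)$, these pairs are negligible. Lemmas 2.1(b) and 5.4 handle the other overlaps.

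In both cases, Lemma 2.2 applies along any sequence of prescriptions from a family carrying $1-o(1)$ of $\mathbb ES$. The normalized second moments are bounded, so the ratios $Z'/\mathbb EZ$ are approximated in $L^1$ by the same functions of the cycle counts. Averaging over the prescriptions proves (a). □

## 6 The Poisson–Dirichlet Law

Fix $s\in(s_*,s_c)$ and a minimizer $m\in(0,1)$, so that $\Sigma=0$.

A *copy* of a finite tree is an embedding of its nodes and sockets in $G$. The *profile* of a tuple of frames records, for each finite tree and each tuple of labelings of it, the fraction of copies carrying these labelings. Call a frame *critical* if $d\le\delta_n$, where $\delta_n\to0$ sufficiently slowly.

**Lemma 6.1** [Critical Frames] Whp the following hold, uniformly over the frames concerned.

1. For each fixed $K$, the number of stopping sets of size $k$ in noncritical frames is negligible compared with the size of the $K$th largest cluster.
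2. The critical frames of one cluster agree outside a common set of $o(n)$ edges.
3. Two critical frames in different clusters have profile $Q\otimes Q+o(1)$.

*Proof.* By Lemma 4.3, frames with $d\ge t$ contain whp at most $e^{n(\zeta-c_rt^2+o(1))}$ sets. Comparison with Lemma 5.3 gives part 1. By (8), the expected number of critical frames is at most $e^{o(n)}$, so Lemma 4.5 gives part 2.

By Lemmas 2.1(b) and 4.4, every pair in part 3 has $d=o(1)$. Given its counts, the free sockets of each label are matched uniformly. Each entry of the profile then has mean within $o(1)$ of its value under $Q\otimes Q$. A switch changes the entry by $O(1/n)$. By Azuma's inequality, a fixed deviation is exponentially unlikely, which outweighs the $e^{o(n)}$ expected pairs. □

### 6.1 Rewiring

Fix a tree block $\Gamma$ and put $\kappa=Z_\Gamma^2$. We build two labeled forests.

The forest $T'$ consists of two copies of $\Gamma$, one core check for each socket of $\Gamma$ labeled $2$, and one outer variable with a single $1$ for each check socket labeled $1$. The forest $T$ has the same numbers of variables and checks, all isolated and labeled $0$. For each label, the number of free variable sockets minus the number of free check sockets is the same in $T$ and $T'$.

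Add the same supply of isolated one-node components to both forests. Join disjoint pairs of these by edges until $T$ and $T'$ have equally many free sockets of each label on each side. Fix a bijection between the free sockets that preserves labels and sides.

Complete $T$ and $T'$ by the same uniform matching to graphs $G$ and $G'$. Up to $o(1)$ in total variation and a relabeling of nodes, each is a graph from the ensemble with a uniformly chosen copy of its forest.

Give a frame the *mark* A if it is $0$ on the forest, and the mark B if it shows the labeling just constructed. Rewiring is a bijection between the frames of $G$ and $G'$ with a given mark. It changes $d$ and the profiles by $O(1/n)$, which is immaterial. It preserves $Z_f$ for mark A. By Lemma 5.1, it multiplies $Z_f$ by $\kappa+o(1)$ for critical frames with mark B.

By (2), the probabilities of the marks under $Q$ satisfy

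$$\phi_A'=\phi_A>0,\qquad \phi_B'=\kappa^m\phi_B>0.$$

Call the critical frames of a cluster with a given mark a *piece*. Rewiring matches the pieces of $G$ with those of $G'$. By Lemma 6.1, whp all critical frames in any one of the $K$ largest clusters have the same mark, or all have none. Given the graph, marks in different clusters are asymptotically pairwise independent.

The trivial block gives $\kappa=z^2$, and $\Gamma_j$ gives $(1+z^j)^2$ times a power of $z^2$. These values generate a dense subgroup of $(0,\infty)$. Exchanging $T$ and $T'$ replaces $\kappa$ by $1/\kappa$, so we may always take $\kappa>1$.

### 6.2 Proof of Theorem 1.1(c)

Pass to a subsequence along which, for each of these rewirings, the following converge jointly in law: all ratios of cluster sizes and total masses in $G$ and $G'$, taken in $[0,\infty]$, the marks, and the profiles of all tuples of clusters. Write $\xi_1\ge\xi_2\ge\cdots$ and $\xi_1'\ge\xi_2'\ge\cdots$ for the limiting sizes. For now only their ratios are defined.

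The sizes and profiles have the same law for $G$ and $G'$. On either side, given the sizes and profiles, the marks are pairwise independent. Their joint law is read from the profiles.

*Step 1: a common unit.* By the Rademacher–Menshov theorem, the number of B marks among the first $i$ clusters is almost surely $\phi_Bi+o(i^{2/3})$. The same holds for A, and in $G'$. Compare the $j$th largest pieces of each mark in the two graphs. With indices rounded, we obtain for all large $i$

$$\xi_{i+i^{2/3}}\le\xi_i'\le\xi_{i-i^{2/3}},\qquad \xi_{i+i^{2/3}}\le\kappa\,\xi_{\kappa^mi}\le\xi_{i-i^{2/3}}.\tag{12}$$

In particular, all ratios are positive and finite beyond some index. Take one of these sizes as a provisional unit.

Consider the monotone functions $u\mapsto\ln\xi_{\kappa^{mj}e^u}+j\ln\kappa$. By (12), successive ones differ by summable horizontal displacements. They therefore converge almost everywhere to a finite monotone function $F$. For every other multiplier $\tilde\kappa$, (12) gives $F(u+m\ln\tilde\kappa)=F(u)-\ln\tilde\kappa$ almost everywhere. By density, $F(u)+u/m$ is constant.

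We may thus choose the unit so that $i^{1/m}\xi_i\to1$. By (12), $i^{1/m}\xi_i'\to1$ in the same unit. Finitely many sizes may still be infinite.

*Step 2: moments.* Let $\mathcal N(t)=\#\{i:\xi_i>t\}$ and $M_j=\kappa^{-mj}\mathcal N(\kappa^{-j})$. Then $M_j\to1$ almost surely.

Let $Y$ be the number of B pieces of $G'$ larger than $\kappa^{-j}$, divided by $\phi_B'\kappa^{mj}$. Given the sizes in $G'$, the variable $Y$ has mean $x=M_j'$. Given the sizes in $G$, it has mean $x=M_{j+1}$. In both cases $Y=O(x)$ and the variance is $O(\kappa^{-mj}x)$, with constants depending on the rewiring.

Let $\psi(x)=((1+x)/(1+x/L))^p$ with $p,L\ge1$. Uniformly in $L$, for $0\le Y=O(x)$,

$$\psi(Y)-\psi(x)-\psi'(x)(Y-x)=O\big(\psi(x)(Y-x)^2/(1+x)^2\big).$$

Hence $\mathbb E\psi(M_j)=(1+O(\kappa^{-mj}))\,\mathbb E\psi(M_{j+1})$ for large $j$. Also $\mathbb E\psi(M_j)\to\psi(1)$ by bounded convergence. Multiplying these relations and letting $L\to\infty$ shows that $M_j$ is bounded in every $L^p$. So $\mathcal N(t)$ has all moments, and $\mathbb EM_j^p\to1$.

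*Step 3: a shift identity.* Let $\Lambda_j$ be the expected counting measure of ordered $j$-tuples of distinct clusters, recorded by their sizes $t_1,\dots,t_j$ and their profile $\Pi$. Let $\phi(\Pi)$ and $\phi'(\Pi)$ be the probabilities of the marks (A, …, A, B) on $T$ and $T'$. Counting the marked tuples in both graphs gives, for measurable $g\ge0$,

$$\int g(t_1,\dots,t_{j-1},\kappa t_j,\Pi)\,\phi(\Pi)\,d\Lambda_j=\int g(t_1,\dots,t_j,\Pi)\,\phi'(\Pi)\,d\Lambda_j.\tag{13}$$

For $j=1$, apply this to the indicator of $t_1=\infty$. The expected number of infinite sizes is finite and $\phi_B\ne\phi_B'$, so there are none.

*Step 4: independence of all orders.* We show by induction on $j\ge3$ that almost surely every $j$-tuple has profile $Q^{\otimes j}$.

Use the rewiring for the trivial block. Its trees have at most two nodes. Under $Q$, each tree carries a nonzero label with probability $u=O(y^2)$. Let $\tau$ be its prescribed labeling. By inclusion–exclusion and independence of order $j-1$, the labelings $(0,\dots,0,\tau)$ have frequency at least

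$$Q(\tau)\big((1-u)^{j-1}-u^{j-2}\big)>0.$$

Thus $\phi,\phi'>0$ almost everywhere for $\Lambda_j$.

Fix a finite tree, an event about the first $j-1$ labelings on it, an event about the last labeling, and $\delta,t>0$. Let $\mathcal B$ be the set of tuples with $t_1,\dots,t_{j-1}>t$ for which the covariance of these events exceeds $\delta$ in absolute value.

Distinct clusters have pairwise independent profiles. By Bessel's inequality, at most $\delta^{-2}$ clusters complete a given $(j-1)$-tuple to an element of $\mathcal B$. Step 2 therefore gives $\Lambda_j(\mathcal B)<\infty$. On the other hand, (13) gives

$$\Lambda_j(\mathcal B)=\int_{\mathcal B\cap\{1\le t_j<\kappa\}}\ \sum_{i\in\mathbb Z}(\phi/\phi')^i\,d\Lambda_j.$$

The sum diverges, so $\Lambda_j(\mathcal B)=0$. Countably many such sets cover all tuples whose profile is not a product. This completes the induction.

*Step 5: the Poisson process.* Now $\phi/\phi'=\kappa^{-m}$ for every rewiring. By (13) and symmetry, the size marginal of $\Lambda_j$, multiplied by $\prod t_i^m$, is invariant under a dense subgroup of $(0,\infty)^j$. So this marginal equals $c_j\prod mt_i^{-m-1}dt_i$ for a constant $c_j$. Step 2 gives $c_j=1$. These factorial moment measures determine the Poisson process of intensity $mt^{-m-1}dt$.

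*Step 6: no mass is lost.* Let $\xi_0\in[0,\infty]$ be the limiting total mass minus $\sum_{i\ge1}\xi_i$, and define $\xi_0'$ likewise. By Lemma 6.1, the fraction of all stopping sets that have a given mark and lie beyond the $K$th cluster has conditional variance at most $1/K+o(1)$. Hence the mass $\xi_0$ receives the marks in the exact proportions $\phi_A,\phi_B$, and similarly for $\xi_0'$.

The total mass with mark A is preserved, so $\xi_0=\xi_0'$. The total mass with mark B is multiplied by $\kappa$. If $0<\xi_0<\infty$, this gives $\kappa\phi_B=\phi_B'$. If $\xi_0=\infty$, the ratio of the B mass to the A mass gives the same equation. But $\phi_B'=\kappa^m\phi_B$ and $m<1$. So $\xi_0=0$ almost surely.

Every subsequential limit of the relative cluster sizes is therefore $\mathrm{PD}(m)$. This law determines $m$, so the minimizer is unique. □

## 7 Discussion

For large check degree, the ensemble average describes a typical code above $s_c$, and short cycles account for all the remaining fluctuation. Between $s_*$ and $s_c$, the average comes from clusters that a typical code does not contain. There two independent uniform stopping sets of size $k$ are close with probability tending to $1-m(s)$, averaged over the ensemble.

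By (11), both $s_*-s_0$ and $s_c-s_*$ are of order $s_0^2$. This makes the failure of concentration easy to miss numerically.

At $s=s_c$, Lemma 5.3 shows that the typical growth rate is still $\gamma(s_c)$, but we obtain no limit law. We make no claim at $s=s_*$. We have not computed $r_0(l)$, so the theorem does not settle the $(3,6)$ ensemble, nor ensembles of fixed rate with both degrees large.

## 8 Appendix

*Proof of Lemma 2.2.* A pair of labelings has contingency tables $T_V,T_C$ of words, which must induce the same table $X$ of edge labels. Counting matchings gives

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\sum\frac{\mathbb P_V(T_V)\,\mathbb P_C(T_C)}{\mathbb P_E(X)}=\sum e^{-nJ+O(\ln n)},\qquad J=I_V+\mu I_C-lI_E.\tag{14}$$

The three laws are hypergeometric, and $I_V,I_C,I_E$ are the mutual informations of the tables.

Consider the map $(T_V,T_C)\mapsto X(T_V)-X(T_C)$ between integer tables with zero margins. A character vanishing on its image can be represented by a function $g$ as in condition 1. Hence the map is onto.

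In particular, consistent positive real tables are approximated by consistent integer ones. So condition 2 gives $J\ge c_0|X-\pi\otimes\pi|^2$ near the product tables, with $X$ normalized. Since $I_E=O(|X-\pi\otimes\pi|^2)$, $J$ is at least a constant times $I_V+\mu I_C$ there. Its Hessian is therefore nondegenerate.

Apply Laplace's method on a small neighborhood, as in [12]. The lattice covolumes cancel by surjectivity. On the tensor square of the mean zero functions, the three covariances of $X$ are $\mathbb 1+A$, $\mathbb 1+B$ and $\mathbb 1$, where

$$A=(l-1)M_V\otimes M_V,\qquad B=(r-1)M_C\otimes M_C.$$

The Gaussian integral equals $\det(\mathbb 1-AB)^{-1/2}$, and singular covariances are covered by continuity. By condition 3, this bounds $\limsup\mathbb EZ'^2/(\mathbb EZ)^2$.

Under the law biased by $Z$, equal labels are matched uniformly. Counting labeled cycles shows that the cycle counts tend to independent Poisson variables with means $\nu_j(1+\delta_j)$. The same holds for $Z'$. Under the original law the means are $\nu_j$.

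Conditioning on finitely many cycle counts and using Jensen's inequality gives $\sum\nu_j\delta_j^2<\infty$. Since $\nu_j\delta_j^2=\mathrm{tr}(AB)^j/(2j)$, Abel's theorem gives $\exp\sum\nu_j\delta_j^2=\det(\mathbb 1-AB)^{-1/2}$.

Janson's theorem [11, Theorem 1] states that these two Poisson limits, together with $\limsup\mathbb EZ'^2/(\mathbb EZ')^2\le\exp\sum\nu_j\delta_j^2<\infty$, imply the asserted joint convergence. It also gives a positive limit if every $\delta_j>-1$. This holds because $M_V(0,0)M_C(0,0)>0$. □

*Proof of Lemma 5.4.* Put $\vartheta=1-1/l$, so that the left side is $\mu(I_C-\vartheta rI_E)$. The law $p_C$ is a Bernoulli($p$) product with the words of weight one removed. These words have mass $q=rp(1-p)^{r-1}\le1/2$, and $s=(p-q/r)/(1-q)$. Choose $c_1$ small in terms of $c$ and $\eta$, before choosing $r$.

*Case $rs\le c_1$, $\alpha>c$.* By (1), the left side is at least $\alpha\gamma_0(s)-O(s\sqrt{rs}+s/r)$. This is bounded below by a positive number.

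*Case $rs\le c_1$, $\alpha\le c$.* Here $rp^2\le3s$, and any $j\ge2$ given sockets all carry a $1$ with probability at most $2p^j$. Let $V$ count the common ones of two independent words, and put $\omega=\alpha/s$. Expanding in factorial moments gives

$$\ln\mathbb E\,\omega^{\vartheta V}\le rs^2(\omega^\vartheta-1)+Cs^2(\omega^\vartheta-1)^2.$$

Also $I_E\le s^2D(\omega\|1)+Cs^3(\omega-1)^2$. The variational formula for $I_C$ yields

$$\frac{I_C-\vartheta rI_E}{rs^2}\ge\big[\vartheta(\omega-1)-(\omega^\vartheta-1)\big]-\frac Cr(\omega^\vartheta-1)^2-Cs(\omega-1)^2.$$

The bracket is at least $\min(|\omega-1|,|\omega-1|^2)/C$. It absorbs both errors, because $s\omega\le c$ and $\omega^{2\vartheta-1}/r\le c^{(l-2)/l}$.

*Case $rs>c_1$.* Let $\varrho=(\alpha-s)/(1-s)$ be the correlation at a socket, and put $u=\min(s,1-s)$. Let $\chi^2$ be the chi-square divergence of $p_C$ from the Bernoulli($s$) product.

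In the variational formula, use the sum over sockets of the log-likelihood ratio of the edge table. Expanding in the product Fourier basis gives $I_C\ge rI_E-\varrho^2\chi^2$. Hoeffding's bound $\mathrm{KL}(u+t\|u)\ge t^2\ln(1/u)$ for $u\le1/2$ [13, Theorem 1] gives $I_E\ge\varrho^2u\ln(1/u)/4$. It therefore suffices to show that $\chi^2\le ru\ln(1/u)/(8l)$. We have

$$1+\chi^2\le(1-q)^{-2}\exp\frac{r(s-p)^2}{s(1-s)},\qquad s-p=\frac{q(rp-1)}{r(1-q)}.$$

If $ru\ge c_1$, then $\chi^2$ is bounded in terms of $c_1$, whereas $ru\ln(1/u)\to\infty$ with $r$. Otherwise $s>1-c_1/r$. Then $q\le e^{-r/3}u$, and so $\chi^2\le u$. □
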